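# Recovering the Maximum Likelihood Estimate from the Iterates of Monte Carlo EM with a Fixed Sample Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Xu, Baines and Wang (2014) estimate the stationary point of a one-dimensional stochastic optimization algorithm from its first $t$ iterates at the almost sure rate $(\log t/t)^{2/5}$. They require unbiased updates, which the Monte Carlo EM (MCEM) algorithm generally does not have. We remove this requirement for MCEM with any fixed number of exact independent draws, in any dimension $d$. We assume that the iterates are geometrically ergodic and that, near a nondegenerate maximum likelihood estimate, their stationary and one-step laws have densities bounded above and below. For likelihoods analytic in the parameter, an estimator that uses only the iterates has error $O_p\{(\log t)^{d+1}/\sqrt t\}$. Under Hölder smoothness $\beta>2$ the error is $O_p\{t^{-(\beta-1)/(2\beta+2d)}\}$. Both rates hold almost surely up to powers of $\log\log t$, and both are minimax optimal among estimators that see only the iterates. Under the original assumptions we also improve the almost sure rate to $(\log\log t/t)^{3/7}$.

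**Keywords:** MCEM algorithm; Stochastic EM; Biased updates; Local polynomial smoothing; Minimax rates.

## 1 Introduction

The MCEM algorithm (Wei and Tanner, 1990) replaces the E-step of EM by an average over $N$ simulated values of the missing data. The case $N=1$ is the stochastic EM algorithm of Celeux and Diebolt (1985). For fixed $N$ the iterates $X_0,X_1,\dots$ form a Markov chain that never settles down. Xu, Baines and Wang (2014), hereafter XBW, proposed to leave the algorithm unchanged, regress $X_i$ on $X_{i-1}$, and solve for a fixed point of the fitted curve. Their main result (Theorem 2) gives the almost sure rate $(\log t/t)^{2/5}$ for a scalar parameter when the update errors have mean zero. The M-step is usually nonlinear in the draws, however, so this assumption usually fails. As they explain in their Section 2.4, the estimator then has the wrong limit in general.

Other convergence results take a further limit or use further information. Chan and Ledolter (1995) take $N$ large, Fort and Moulines (2003) let it increase across iterations, and Nielsen (2000) lets the size of the data set increase. Delyon et al. (1999) change the recursion into a stochastic approximation scheme, and Geyer (1994) evaluates the complete-data likelihood at stored draws. These last two methods can attain the root-$t$ rate, but they cannot be applied to the recorded iterates of an ordinary MCEM run. Closest to the observation scheme of XBW is passive stochastic approximation (Härdle and Nixdorf, 1987; Tsybakov, 1990; Nazin et al., 1992; Akhavan et al., 2022). It gives optimal rates for zeros and extrema of a regression function under independent designs. Its target is still defined by a conditional mean, so it also inherits the bias of the update.

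We show that the maximum likelihood estimate (MLE) can nevertheless be recovered from the iterates. Informally, if $p(x,y)$ is the transition density of MCEM and $\ell$ is the observed-data log-likelihood, then

$$\nabla_x\log p(x,y)\big|_{x=y}=-N\nabla\ell(y). \tag{1.1}$$

This holds for every $N$, whatever the bias. We estimate the left side by two nested polynomial fits and find its zero. The procedure uses neither the form of the likelihood, nor the draws, nor $N$. It needs smoothness of the likelihood in the parameter, but no continuity of $p(x,y)$ in $y$.

Under the ergodicity, nondegeneracy and density conditions of Section 2, the error for analytic models is of order $(\log t)^{d+1}/\sqrt t$. For these models we therefore drop the unbiasedness assumption and raise the exponent from $2/5$ to $1/2$. For every $N$ and $d$, a matching lower bound shows that the power of $\log t$ cannot be reduced using the iterates alone. Matching bounds are also proved for Hölder classes. To our knowledge these results are new.

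Section 2 presents the estimators and their rates, and Section 3 gives the lower bound. Section 4 verifies the conditions in an example with biased updates, and Section 5 discusses limitations. The theorems are proved in the Appendix.

## 2 Methodology and Theory

Let $(X_t)$ be a Markov chain on $\Theta\subset\mathbb R^d$ with transition kernel $P$. The target $\theta^*$ is a zero of a function $g$ with values in $\mathbb R^d$, specified separately in Sections 2.2 and 2.3. As in XBW, a neighborhood isolating the target is given. We fix closed cubes $V\subset\operatorname{int}U$ and $U\subset\operatorname{int}\Theta$, with sides parallel to the axes, such that $\theta^*\in V$. The volume of a set $E$ is $|E|$, and $D$ denotes the Jacobian.

### 2.1 General Conditions

For constants $0<b\le B<\infty$ and $0<\rho<1$, we assume the following.

**A1.** The chain has an invariant probability $\pi$ with $b|E|\le\pi(E)\le B|E|$ for Borel $E\subset U$, and for all $t\ge1$,
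$$\|\mathrm{Law}(X_t)-\pi\|_{TV}+\int\|P^t(x,\cdot)-\pi\|_{TV}\,\pi(dx)\le B\rho^t .$$

**A2.** $g(\theta^*)=0$, and $|g(\theta)|\ge b|\theta-\theta^*|$ for $\theta\in V$.

The display in A1 holds for a geometrically ergodic chain started at $\pi$-almost any point (Nummelin and Tuominen, 1982). For continuously differentiable $g$, A2 holds if $\theta^*$ is the only zero in $V$ and $Dg(\theta^*)$ is nonsingular.

We use two norms. The Hölder norm $\|u\|_\beta$ is the maximum of the sup norms on $U$ of the derivatives of order at most $\lceil\beta\rceil-1$, and of the Hölder constants, with exponent $\beta-\lceil\beta\rceil+1$, of the highest of these derivatives. The analytic norm $\|u\|_{\mathrm{an}}$ is the sup norm of the holomorphic extension of $u$ to
$$U_R=\{x+v:\ x\in U,\ v\in\mathbb C^d,\ \max_j|v_j|<R\},$$
where $R>0$ is fixed.

Both of our estimators have the same form. Given a bandwidth $h$, divide $V$ into congruent closed cubes $V_a$ with side in $[h,2h]$, indexed by their centers $a$. Put $Q_j=Q_j(a)=a+[-jh,jh]^d$, so that $V_a\subset Q_1$. For each $a$ we construct a polynomial estimate $\hat g_a$ of $g$, and we choose

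$$(\hat a,\hat\theta^{(t)})\in\operatorname*{argmin}_{a,\ \theta\in V_a}|\hat g_a(\theta)|, \tag{2.1}$$

breaking ties lexicographically.

Let $\psi$ and $\phi$ be the vectors of tensor-product Legendre polynomials of degree at most $k$ in each coordinate, on $Q_4$ and $Q_3$ respectively. They are set to zero outside these cubes and normalized by $h^{-d}\int\psi\psi^T=h^{-d}\int\phi\phi^T=I$. Their dependence on $a$ is suppressed. Define
$$\hat G=\frac1{th^d}\sum_{i=1}^t\psi(X_{i-1})\psi(X_{i-1})^T .$$
If the grid is undefined, some $Q_4$ is not contained in $U$, or a required inverse does not exist, $\hat\theta^{(t)}$ is the center of $V$.

The tuning may depend on a confidence parameter $s\in[1,\log t]$. For almost sure statements we use $\bar\theta^{(t)}=\hat\theta^{(n)}$, where $n$ is the largest power of two not exceeding $t$ and $s=2\log\log n$.

### 2.2 Estimation with Unbiased Updates

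We first treat the setting of XBW. Let $m(x)=E(X_1\mid X_0=x)$ and $g(x)=m(x)-x$. Given $\alpha>1$, take $k=\lceil\alpha\rceil-1$ and $h=(s/t)^{1/(2\alpha+d)}$. Fit the truncated increments $Y_i=(X_i-X_{i-1})1\{|X_i-X_{i-1}|\le h^{-\alpha}\}$ by least squares:

$$\hat g_a(\theta)=\frac1{th^d}\sum_{i=1}^tY_i\,\psi(X_{i-1})^T\hat G^{-1}\psi(\theta). \tag{2.2}$$

**Theorem 1.** *Assume A1, A2, $\|g\|_\alpha\le B$ with $\alpha>1$, and $E(|X_1-x|^2\mid X_0=x)\le B$ on $U$. There is a constant $C$ such that the estimator (2.1)–(2.2) satisfies*
$$\Pr\{|\hat\theta^{(t)}-\theta^*|>C(s/t)^{\alpha/(2\alpha+d)}\}\le Ce^{-s},\qquad 1\le s\le\log t .$$
*Moreover, $|\bar\theta^{(t)}-\theta^*|=O\{(\log\log t/t)^{\alpha/(2\alpha+d)}\}$ almost surely.*

Conditions C1–C5 of XBW, with the geometric ergodicity stated in their Lemma 1, give these hypotheses near $\theta^*$ with $d=1$. We may take $\alpha=3$, because their $m''$ is Lipschitz. The rate $(\log t/t)^{2/5}$ thus improves to $(\log\log t/t)^{3/7}$. The exponent is the familiar one from independent designs (Stone, 1980; Tsybakov, 1990). Our main contribution is the next result, in which $\theta^*$ need not be a fixed point of $m$.

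### 2.3 Estimation with Biased MCEM Updates

Let $f(\cdot\,;\theta)>0$ be the complete-data likelihood as a function of the missing data, differentiable in $\theta$ on $U$. For a $\sigma$-finite measure $\lambda$, let $L(\theta)=\int f(\cdot\,;\theta)\,d\lambda\in(0,\infty)$ and $\ell=\log L$. Given $X_t=x$, the algorithm draws $z=(z_1,\dots,z_N)$ from the density
$$p_z(x)=\prod_{i=1}^N\frac{f(z_i;x)}{L(x)}$$
with respect to $dz=\lambda^{\otimes N}(dz)$. It then sets $X_{t+1}=M(z)$, where the M-step $M$ is a measurable function of $z$. We now take $g=-N\nabla\ell$. Thus $\theta^*$ is a stationary point of the likelihood, and it is the MLE whenever the MLE lies in $V$.

Let $\|\cdot\|$ be either $\|\cdot\|_\beta$ with $\beta>2$ or $\|\cdot\|_{\mathrm{an}}$. We need two further conditions.

**A3.** If $M(z)\in U$, then $M(z)$ is a stationary point of $\theta\mapsto\sum_i\log f(z_i;\theta)$.

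**A4.** $\|\ell\|\le B$, and for Borel $E\subset U$,
$$\int_{M(z)\in E}\|p_z\|\,dz\le B|E|,\qquad \mu(E):=\int_{M(z)\in E}p_z(M(z))\,dz\ge b|E| .$$

The first integral bound requires smoothness in the parameter, on average over the draws. It implies $P(x,E)\le B|E|$ for $x\in U$, and also $\mu(E)\le B|E|$. If the M-step is a global maximization, then $p_z(M(z))\ge p_z(\theta^*)\{L(\theta^*)/L(M(z))\}^N$. In that case the second bound holds, for some $b$, as soon as $P(\theta^*,\cdot)$ has a density bounded away from zero on $U$.

**Lemma 1.** *Under A3, if $y=M(z)\in U$ and $\ell$ is differentiable at $y$, then $\nabla p_z(y)=g(y)p_z(y)$.*

Indeed, $\nabla\log p_z=\sum_i\nabla\log f(z_i;\cdot)-N\nabla\ell$, and the sum vanishes at $y$. Fisher's identity comes from averaging this same decomposition at a fixed parameter value. We evaluate it at $M(z)$ instead, which gives the rigorous form of (1.1).

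To use the lemma, put $W(x,y)=\psi(y)^T\hat G^{-1}\psi(x)$ and, for $j=1,\dots,d$,
$$\hat H=\frac1{th^{2d}}\sum_{i=1}^tW(X_{i-1},X_i)\,\phi(X_i)\phi(X_i)^T,\qquad
\hat S_j=\frac1{th^{2d}}\sum_{i=1}^t\frac{\partial W}{\partial y_j}(X_{i-1},X_i)\,\phi(X_i).$$
The $j$th coordinate of $\hat g_a$ is

$$\hat g_{a,j}(\theta)=\phi(\theta)^T\hat H^{-1}\hat S_j . \tag{2.3}$$

The weights $W$ perform a regression on the starting point of a transition and evaluate the fit at its end point. As a result, $\hat H$ estimates $h^{-d}\int\phi\phi^Td\mu$ and, by Lemma 1, $\hat S_j$ estimates $h^{-d}\int\phi g_j\,d\mu$. So (2.3) is a second least squares fit, with weight $\mu$. This is why the density of $\mu$ need not be smooth.

The tuning and the resulting rate $r_t(s)$ are as follows.

| Class | $k$ | $h$ | $r_t(s)$ |
|---|---|---|---|
| Hölder, $\beta>2$ | $\lceil\beta\rceil-1$ | $(s/t)^{1/(2\beta+2d)}$ | $(s/t)^{(\beta-1)/(2\beta+2d)}$ |
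| Analytic | $\lceil2\log t\rceil$ | $h_0$ | $(\log t)^{d+1}(s/t)^{1/2}$ |

Here $h_0\le\min(1,R/16)$ is any positive constant small enough for the grid to exist and for every $Q_4$ to lie in $U$.

**Theorem 2.** *Assume A1–A4 with $g=-N\nabla\ell$, for any fixed $N\ge1$ and $d\ge1$. The estimator given by (2.1) and (2.3) satisfies*

$$\Pr\{|\hat\theta^{(t)}-\theta^*|>Cr_t(s)\}\le Ce^{-s},\qquad 1\le s\le\log t, \tag{2.4}$$

*where $C$ depends only on $N,d,U,V,b,B,\rho$ and on $\beta$ or $(R,h_0)$. Almost surely,*

$$|\bar\theta^{(t)}-\theta^*|=\begin{cases}O\{(\log\log t/t)^{(\beta-1)/(2\beta+2d)}\}&\text{in the Hölder case},\\[2pt] O\{(\log t)^{d+1}(\log\log t/t)^{1/2}\}&\text{in the analytic case}.\end{cases} \tag{2.5}$$

*In addition, the fit defining $\bar\theta^{(t)}$ satisfies $N^{-1}D\hat g_{\hat a}(\bar\theta^{(t)})\to-\nabla^2\ell(\theta^*)$ almost surely.*

No assumption is made on the size of the bias. The rate (2.5) is faster than the rate of XBW for unbiased updates in the analytic case, and also when $\beta>4d+5$. The last assertion shows that, if $N$ is known, the same iterates also yield the observed information matrix.

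## 3 Optimality of the Rates

The next result shows that (2.4) is sharp in both $t$ and $s$, up to constants, for estimators that are not given the likelihood.

**Theorem 3.** *Fix $N\ge1$, $d\ge1$, and either a Hölder exponent $\beta>2$ or the analytic class. There are cubes $\Theta,U,V$ and positive constants $b,B,\rho,R,c,t_0$ with the following property. For every $t\ge t_0$, every $s\in[1,\log t]$ and every estimator $\tilde\theta=\tilde\theta(X_0,\dots,X_t)$, some missing-data model satisfying A1–A4 with these constants has*
$$\Pr\{|\tilde\theta-\theta^*|\ge c\,r_t(s)\}\ge e^{-s}/4 .$$
*In this model $\theta^*$ is the unique MLE, and each M-step is the unique global maximizer of its objective.*

For analytic models, the minimax error when only the iterates are kept therefore exceeds the root-$t$ rate by a factor of exact order $(\log t)^{d+1}$.

## 4 Example: Censored Exponential Lifetimes

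Consider two exponential lifetimes with rate $\theta$. One is observed, the other is right-censored, and the total time on test is 1. The missing datum is the residual lifetime, so
$$f(z_1;\theta)=\theta^2e^{-\theta(1+z_1)},\qquad L(\theta)=\theta e^{-\theta},\qquad\theta^*=1,\qquad M(z)=\frac2{1+\bar z},$$
where $\bar z$ is the mean of the $N$ draws. Jensen's inequality gives $m(1)>1$ for every $N$. Hence no fixed point of the mean update equals the MLE.

Take $U=[1/2,3/2]$, $V=[3/4,5/4]$ and $R=1/4$. Conditions A2 and A3 are immediate. We have $p_z(x)=x^Ne^{-Nx\bar z}$, and $M(z)\in U$ exactly when $\bar z\in[1/3,3]$. On this set $\|p_z\|_{\mathrm{an}}$ is bounded and $p_z(M(z))$ is bounded away from zero. The image of Lebesgue measure under $M$ has a continuous positive density on $U$, so A4 holds.

For A1, note that $\tilde X_t=1/X_t$ satisfies $\tilde X_{t+1}=(1+\tilde X_t\Gamma_t)/2$, where the $\Gamma_t$ are independent gamma variables with shape $N$ and mean one. From states in $[1/2,\infty)$, the transition density is bounded, and is continuous and positive on $(1/2,\infty)$. Also $E(\tilde X_{t+1}\mid\tilde X_t)=(1+\tilde X_t)/2$. The drift criterion (Meyn and Tweedie, 2009, Theorem 15.0.1) gives geometric ergodicity, and invariance gives the bounds on $\pi$.

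Theorem 2 therefore recovers the MLE with error $O_p\{(\log t)^2/\sqrt t\}$, even when $N=1$.

## 5 Conclusions and Extensions

Under A1–A4, the bias caused by a fixed Monte Carlo sample size can be removed after the run, from the iterates alone, at the minimax rate. The scope of this conclusion is limited in three ways. First, the draws must be exact and independent, so an E-step based on Markov chain Monte Carlo is not covered. Second, A1 and A4 exclude chains with finitely many states, as does condition C4 of XBW. Third, the tuning uses the smoothness class and a neighborhood of $\theta^*$.

Theorem 3 concerns deviation probabilities, and we do not claim that the iterated logarithms in (2.5) are necessary. The constants have not been optimized, and we have not studied finite-sample performance.

## References

Akhavan, A., Gogolashvili, D., and Tsybakov, A. B. (2022), "Estimating the minimizer and the minimum value of a regression function under passive design," arXiv:2211.16457.

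Celeux, G. and Diebolt, J. (1985), "The SEM algorithm: a probabilistic teacher algorithm derived from the EM algorithm for the mixture problem," *Computational Statistics Quarterly*, 2, 73–82.

Chan, K. S. and Ledolter, J. (1995), "Monte Carlo EM estimation for time series models involving counts," *Journal of the American Statistical Association*, 90, 242–252.

Delyon, B., Lavielle, M., and Moulines, E. (1999), "Convergence of a stochastic approximation version of the EM algorithm," *The Annals of Statistics*, 27, 94–128.

Fort, G. and Moulines, E. (2003), "Convergence of the Monte Carlo expectation maximization for curved exponential families," *The Annals of Statistics*, 31, 1220–1259.

Freedman, D. A. (1975), "On tail probabilities for martingales," *The Annals of Probability*, 3, 100–118.

Geyer, C. J. (1994), "On the convergence of Monte Carlo maximum likelihood calculations," *Journal of the Royal Statistical Society, Series B*, 56, 261–274.

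Golubev, G. K. and Levit, B. Y. (1996), "Asymptotically efficient estimation for analytic distributions," *Mathematical Methods of Statistics*, 5, 357–368.

Härdle, W. and Nixdorf, R. (1987), "Nonparametric sequential estimation of zeros and extrema of regression functions," *IEEE Transactions on Information Theory*, 33, 367–372.

Louis, T. A. (1982), "Finding the observed information matrix when using the EM algorithm," *Journal of the Royal Statistical Society, Series B*, 44, 226–233.

Meyn, S. and Tweedie, R. L. (2009), *Markov Chains and Stochastic Stability*, 2nd ed., Cambridge University Press.

Nazin, A. V., Polyak, B. T., and Tsybakov, A. B. (1992), "Optimal and robust kernel algorithms for passive stochastic approximation," *IEEE Transactions on Information Theory*, 38, 1577–1583.

Nielsen, S. F. (2000), "The stochastic EM algorithm: estimation and asymptotic results," *Bernoulli*, 6, 457–489.

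Nummelin, E. and Tuominen, P. (1982), "Geometric ergodicity of Harris recurrent Markov chains with applications to renewal theory," *Stochastic Processes and their Applications*, 12, 187–202.

Stone, C. J. (1980), "Optimal rates of convergence for nonparametric estimators," *The Annals of Statistics*, 8, 1348–1360.

Szegő, G. (1975), *Orthogonal Polynomials*, 4th ed., American Mathematical Society.

Tsybakov, A. B. (1990), "Locally-polynomial algorithms of passive stochastic approximation," *Problems of Control and Information Theory*, 19, 181–195.

Tsybakov, A. B. (2009), *Introduction to Nonparametric Estimation*, Springer.

Wei, G. C. G. and Tanner, M. A. (1990), "A Monte Carlo implementation of the EM algorithm and the poor man's data augmentation algorithms," *Journal of the American Statistical Association*, 85, 699–704.

Xu, C., Baines, P., and Wang, J.-L. (2014), "Improved estimation and uncertainty quantification using Monte Carlo-based optimization algorithms," manuscript dated June 16, 2014.

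## Appendix

### A.1 Preliminary Results

Constants $C$ do not depend on $t$, $s$ or $a$. We write $\kappa$ for a quantity $Ck^C$ and $\Lambda$ for a quantity $C(\log t)^C$. All three may change from line to line. Thus $\kappa\le\Lambda$, and $\kappa$ is constant in the Hölder cases. For matrices, $\|\cdot\|$ is the operator norm. We may assume $t$ is large, because for bounded $t$ the probability bounds in Theorems 1 and 2 hold after enlarging $C$. There are at most $Ch^{-d}\le Ct$ centers, and at most $C$ of them have $\theta^*\in Q_2(a)$.

The orthonormal Legendre polynomial of degree $j$ is bounded by $(j+1/2)^{1/2}$ on $[-1,1]$, and by an absolute constant on $[-7/8,7/8]$ (Szegő, 1975, Theorem 7.3.3). By the Markov and Bernstein inequalities for polynomials, its derivative is at most $Cj^{5/2}$ on $[-1,1]$ and at most $Cj$ on $[-3/4,3/4]$. Hence $|\psi|,|\phi|,h|\partial_j\psi|,h|\partial_j\phi|\le\kappa$ on their cubes, and

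$$|\psi|^2\le Ck^d\ \text{ and }\ |\partial_j\psi|^2\le Ck^{d+2}h^{-2}\ \text{ on }Q_3,\qquad|\phi|^2\le Ck^d\ \text{ on }Q_2. \tag{A.1}$$

We use the inequality of Freedman (1975) in the following form. If martingale differences $\xi_i$ satisfy $|\xi_i|\le c$, and $\mathcal V$ is the sum of their conditional variances, then for $v,\nu>0$,

$$\Pr\Big\{\Big|\sum_i\xi_i\Big|>\sqrt{2v\nu}+2c\nu,\ \mathcal V\le v\Big\}\le2e^{-\nu}. \tag{A.2}$$

Let $G=h^{-d}\int\psi\psi^Td\pi$. By A1, $bI\le G\le BI$.

**Lemma 2.** *Under A1 and any of the tunings in Section 2, there is an event $\mathcal G$ of probability at least $1-C/t$ on which, for all $a$,*
$$\|\hat G-G\|\le\Lambda(th^d)^{-1/2},\qquad \tfrac b2I\le\hat G\le2BI,\qquad\#\{i\le t:X_{i-1}\in Q_4\}\le Cth^d .$$

*Proof.* Choose $n_0=\lceil C\log t\rceil$ with $B\rho^{n_0}\le t^{-2}$, and split $n_0,\dots,t-1$ into residue classes modulo $n_0$. Within a class, replace the law of the first variable by $\pi$, and then replace each successive kernel $P^{n_0}$ by $\pi$. By A1, each replacement changes the joint law by at most $t^{-2}$ in total variation. Treating the variables in each class as independent with law $\pi$ therefore costs at most $1/t$ in probability, summed over the classes.

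Each entry of $\psi\psi^T$ is bounded by $\kappa$ and has second moment at most $\kappa h^d$ under $\pi$. For independent variables, (A.2) bounds its centered sum over a class by $\Lambda(th^d)^{1/2}$, except with probability $2t^{-4}$. Take a union bound over entries, centers and classes. The first $n_0$ terms contribute at most $\Lambda$, so the first claim follows.

The second claim follows because $th^d$ is at least a positive power of $t$. For the third, write $1_{Q_4}=v^T\psi$ with $|v|^2=8^d$. The count equals $th^dv^T\hat Gv$. □

**Lemma 3.** *Assume A2. Let $r,e\ge0$ satisfy $3r+2e\le bh$. Suppose that for each $a$ there is a polynomial $q_a$ such that*

1. *$|g-q_a|\le r$ on $Q_2(a)$;*
2. *$|\hat g_a-q_a|+h\|D(\hat g_a-q_a)\|\le e$ on $Q_2(a)$;*
3. *$|(\hat g_a-q_a)(\theta^*)|\le r$ if $\theta^*\in Q_2(a)$.*

*Then $|\hat\theta^{(t)}-\theta^*|\le8r/b$.*

*Proof.* Write $\hat\theta=\hat\theta^{(t)}$. Comparing with $\theta^*$ in (2.1) gives $|\hat g_{\hat a}(\hat\theta)|\le2r$. Hence
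$$b|\hat\theta-\theta^*|\le|g(\hat\theta)|\le3r+|(\hat g_{\hat a}-q_{\hat a})(\hat\theta)|.$$
The right side is at most $3r+e\le bh$, so $\theta^*\in Q_2(\hat a)$. By hypotheses 2 and 3, the last term is then at most $r+(e/h)|\hat\theta-\theta^*|$. Since $e/h\le b/2$, the claim follows. □

### A.2 Proof of Theorem 1

*Proof.* Put $r=h^\alpha$, so that $th^d=s/r^2$. Let $q_a$ be the Taylor polynomial of $g$ at $a$ of total degree $k$. Then $|g-q_a|\le Cr$ on $Q_4$. Let $\bar Y_i=E(Y_i\mid X_{i-1})$. When $X_{i-1}\in Q_4$, the second moment bound gives $|\bar Y_i-g(X_{i-1})|\le Br$. Least squares reproduces $q_a$, so on $\mathcal G$,
$$\hat g_a(\theta)-q_a(\theta)=\Big\{\frac1{th^d}\sum_i(Y_i-\bar Y_i)\psi(X_{i-1})^T+O(r)\Big\}\hat G^{-1}\psi(\theta),$$
where the $O(r)$ matrix does not depend on $\theta$.

Each entry of the sum is a martingale with increments at most $C/r$, and $\mathcal V\le Cth^d$ on $\mathcal G$. By (A.2), the expression in braces is at most $Cr(1+\nu/s)$ on $\mathcal G$, except with probability $Ce^{-\nu}$. Use $\nu=4\log t$ for all centers, and $\nu=s$ for those with $\theta^*\in Q_2(a)$. Since $\alpha>1$, we have $\Lambda r/h\to0$. So with probability at least $1-Ce^{-s}$, Lemma 3 applies with $(Cr,\Lambda r)$ in place of $(r,e)$. This proves the probability bound.

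For $n=2^j$ and $s=2\log\log n$, the exceptional probabilities are $O(j^{-2})$. The Borel–Cantelli lemma gives the almost sure rate. □

### A.3 Proof of Theorem 2

*Proof.* Put $\epsilon=(th^{2d})^{-1/2}$ and $r=r_t(s)$. Let $\eta=h^\beta$ in the Hölder case and $\eta=1/t$ in the analytic case. In both cases, uniformly in $s$,

$$\kappa\eta\le C\epsilon\sqrt s,\qquad r\asymp k^{d+1}h^{-1}\epsilon\sqrt s,\qquad\Lambda\epsilon/h^2\to0. \tag{A.3}$$

In the Hölder case these follow from $\epsilon\sqrt s=h^\beta$ and $\beta>2$.

*Step 1: approximation.* Let $Tu$ be the Taylor polynomial of $u$ at $a$ of total degree $k$. Then

$$\sup_{Q_4}h^{|\gamma|}|\partial^\gamma(u-Tu)|\le C\eta\|u\|,\qquad|\gamma|\le2. \tag{A.4}$$

In the Hölder case this is Taylor's theorem. In the analytic case, let $v\in\mathbb C^d$ with $\max_j|v_j|\le R/2$. Cauchy's estimate for $\zeta\mapsto u(a+\zeta v)$ on $|\zeta|<2$ bounds the homogeneous Taylor term of degree $j$ by $2^{-j}\|u\|$. So $|u-Tu|\le2^{-k}\|u\|\le\|u\|/t$ on the polydisc of radius $R/2$ about $a$. Since $4h\le R/4$, a second use of Cauchy's estimate gives (A.4).

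Set $q=q_a=-N\nabla T\ell$, with coordinates $q_j$. On $Q_4$ we have $|g-q|\le C\eta/h$, $\|Dg-Dq\|\le C\eta/h^2$ and $|q|\le C$. Define the deterministic vector function $\zeta_j=\partial_j\psi-q_j\psi$.

*Step 2: fluctuations.* For $u$ supported in $Q_4\times Q_3$, define
$$\mathbb E_tu=\epsilon^2\sum_{i=1}^tu(X_{i-1},X_i),\qquad\bar{\mathbb E}_tu=\epsilon^2\sum_{i=1}^t\int u(X_{i-1},y)P(X_{i-1},dy),\qquad\Delta=\mathbb E_t-\bar{\mathbb E}_t .$$
These linear operations are defined path by path, so they also apply to random $u$.

Suppose $u(x,y)=v(y)^T\psi(x)$ with $v$ deterministic and supported in $Q_3$, and let $\sigma^2=h^{-d}\int|v|^2$. Since $P(x,dy)\le B\,dy$ on $U\times U$, the martingale $\epsilon^{-2}\Delta u$ has
$$\mathcal V\le Bth^d\int v^T\hat Gv\,dy\le B\|\hat G\|\sigma^2\epsilon^{-2}.$$
By (A.2), on $\mathcal G$ and outside an event of probability $2e^{-\nu}$,

$$|\Delta u|\le C\big(\sigma\epsilon\sqrt\nu+\epsilon^2\nu\sup|u|\big). \tag{A.5}$$

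Apply this with $\nu=4\log t$ to all entries of the tensors $\phi(y)\otimes\phi(y)\otimes\psi(y)\otimes\psi(x)$ and $h\,\phi(y)\otimes\zeta_j(y)\otimes\psi(x)$, for all $j$ and $a$. There are at most $\Lambda t$ such functions, each bounded by $\kappa$. For a matrix $K$, write
$$Z_j(K)=\Delta\big[\phi(y)\,\zeta_j(y)^TK\psi(x)\big].$$
By linearity, there is an event $\mathcal G'\subset\mathcal G$ of probability at least $1-C/t$ on which

$$\big\|\Delta\big[\phi(y)\phi(y)^T\,\{\psi(y)^TK\psi(x)\}\big]\big\|+h|Z_j(K)|\le\Lambda\epsilon\|K\| \tag{A.6}$$

simultaneously for all $K$, $j$ and $a$. In particular, $K$ may depend on the data. We work on $\mathcal G'$ from now on.

*Step 3: conditional means.* Define the least squares operator
$$\Pi u(y)=\frac1{th^d}\sum_iW(X_{i-1},y)u(X_{i-1}).$$
It reproduces polynomials of degree at most $k$. By Lemma 2, $|\Pi u|+h|\nabla\Pi u|\le\kappa\sup_{Q_4}|u|$ on $Q_4$. Applying this to $p_z-Tp_z$ and using (A.4) gives

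$$|\Pi p_z-p_z|+h|\nabla(\Pi p_z-p_z)|\le\kappa\eta\|p_z\|\quad\text{on }Q_4. \tag{A.7}$$

Recall that $\int v(y)P(x,dy)=\int v(M(z))p_z(x)\,dz$, and that $\int_{M(z)\in Q_3}\|p_z\|\,dz\le Ch^d$ by A4. Writing $M$ for $M(z)$, we obtain
$$\bar{\mathbb E}_t\big[\phi(y)\phi(y)^TW(x,y)\big]=h^{-d}\int\phi(M)\phi(M)^T\,\Pi p_z(M)\,dz=H+O(\kappa\eta).$$
Here $H=h^{-d}\int\phi\phi^Td\mu$ satisfies $bI\le H\le BI$. Together with (A.3) and (A.6), this gives $\|\hat H-H\|\le\Lambda\epsilon$, and hence $\|\hat H^{-1}\|\le C$.

In the same way, (A.7) and then Lemma 1 give

$$\begin{aligned}\bar{\mathbb E}_t\big[\phi(y)\zeta_j(y)^T\hat G^{-1}\psi(x)\big]&=h^{-d}\int\phi(M)\,\{\partial_j\Pi p_z-q_j\Pi p_z\}(M)\,dz\\&=h^{-d}\int\phi\,(g_j-q_j)\,d\mu+O(\kappa\eta/h)=O(\kappa\eta/h).\end{aligned} \tag{A.8}$$

*Step 4: linearization.* On $Q_3$ write $q_j=\phi^Tc_j$. By the definitions of $\hat S_j$ and $\hat H$,
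$$\hat S_j-\hat Hc_j=\mathbb E_t\big[\phi(y)\zeta_j(y)^T\hat G^{-1}\psi(x)\big].$$
Thus (A.8) yields
$$\hat g_{a,j}(\theta)-q_j(\theta)=\phi(\theta)^T\hat H^{-1}\{Z_j(\hat G^{-1})+O(\kappa\eta/h)\},$$
where the vector in braces does not depend on $\theta$. By (A.3) and (A.6), for all $a$,

$$|\hat g_a-q_a|+h\|D(\hat g_a-q_a)\|\le\Lambda\epsilon/h\quad\text{on }Q_2 . \tag{A.9}$$

We also have $\|\hat G^{-1}-G^{-1}\|+\|\hat H^{-1}-H^{-1}\|\le\Lambda\epsilon$. Using (A.6) with $K=\hat G^{-1}-G^{-1}$ and with $K=G^{-1}$, we obtain

$$\hat g_{a,j}(\theta)-q_j(\theta)=\phi(\theta)^TH^{-1}Z_j(G^{-1})+O(\kappa\eta/h+\Lambda\epsilon^2/h). \tag{A.10}$$

The remainder is $O(r)$ by (A.3).

*Step 5: the error at $\theta^*$.* Suppose $\theta^*\in Q_2(a)$. At $\theta^*$, the leading term in (A.10) equals $\Delta[v(y)^T\psi(x)]$ with the deterministic function
$$v(y)=\{\phi(\theta^*)^TH^{-1}\phi(y)\}\,G^{-1}\zeta_j(y).$$
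By (A.1) and the orthonormality of $\phi$,
$$\sigma^2\le Ck^{d+2}h^{-2}|H^{-1}\phi(\theta^*)|^2\le Ck^{2d+2}h^{-2}.$$
Also $\sup|v(y)^T\psi(x)|\le\kappa/h$. By (A.5) with $\nu=s$, the leading term is at most
$$Ck^{d+1}h^{-1}\epsilon\sqrt s+\kappa\epsilon^2s/h\le Cr,$$
except with probability $2e^{-s}$. Only a bounded number of pairs $(a,j)$ is involved.

Step 1, (A.9) and this last bound verify the three hypotheses of Lemma 3 with $(Cr,\Lambda\epsilon/h)$ in place of $(r,e)$. Both quantities are $o(h)$ by (A.3). Since $1/t\le e^{-s}$, this proves (2.4). The Borel–Cantelli lemma along powers of two gives (2.5).

Finally, on the same events, (A.9) and Step 1 give $\|D\hat g_{\hat a}-Dg\|\le\Lambda\epsilon/h^2\to0$ on $V_{\hat a}$. The last assertion follows from the continuity of $Dg=-N\nabla^2\ell$. □

### A.4 Proof of Theorem 3

*Proof.* We use Le Cam's two-point method with a band-limited perturbation. Working at frequencies of order $\log t$ is customary for analytic classes (see Golubev and Levit, 1996). The main task is to make both chains the MCEM chains of actual models with $N$ draws.

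*Step 1: the first model.* Let $\Theta=[-\omega,\omega]^d$, $U=\Theta/2$ and $V=\Theta/4$. The missing datum takes values in $\Theta\cup\{\star\}$. The measure $\lambda$ is the uniform probability $\lambda_0$ on $\Theta$, plus mass $N-1$ at $\star$. With $\tau(x)=5\omega\sum_jx_j$, set
$$f_0(\star;x)=e^{-\tau(x)/N},\qquad f_0(y;x)=\exp\{(1-1/N)\tau(x)+x^Ty-|x|^2/2\}.$$
Then
$$L_0(x)=e^{-\tau(x)/N}\Big\{N-1+e^{\tau(x)-|x|^2/2}\int e^{x^Ty}\lambda_0(dy)\Big\},$$
so $\nabla\ell_0(0)=0$. Let $Z$ be one draw at parameter $x$. Differentiating under the integral, as in Louis (1982), gives
$$\nabla^2\ell_0(x)=-\Pr(Z\ne\star)I+\mathrm{Cov}\{\nabla\log f_0(Z;x)\}.$$
Every coordinate of $\nabla\log f_0$ is at most $7\omega$ in absolute value, and $\Pr(Z\ne\star)\to1/N$ uniformly on $\Theta$ as $\omega\to0$. Fix $\omega$ so small that $-2I\le\nabla^2\ell_0\le-I/(2N)$ on $\Theta$. The MLE is then $\theta_0^*=0$.

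*Step 2: the second model.* Let $\chi$ be the Fourier transform of a smooth, even probability density supported in the unit ball, and put $\Xi(v)=v\chi(v)$. Then $\Xi$ is a real Schwartz function with $\Xi(0)=0$ and $D\Xi(0)=I$. It extends to an entire function with $|\Xi(v)|\le Ce^{|\operatorname{Im}v|}$.

In this proof, take $h=(s/t)^{1/(2\beta+2d)}$ in the Hölder case and $h=1/\log t$ in the analytic case. For a constant $c_0\in(0,1]$ chosen below, let
$$\delta=c_0h^{-d-1}(s/t)^{1/2}=c_0r_t(s).$$
Define
$$w(x)=\delta h\,\Xi_1(x/h),\qquad\tilde u(x,y)=-h\nabla w(y)^T\,\Xi\{(x-y)/h\},$$
$$u(x,y)=\tilde u(x,y)-|x-y|^2\,\frac{\int e^{x^Tv}\tilde u(x,v)\lambda_0(dv)}{\int e^{x^Tv}|x-v|^2\lambda_0(dv)} .$$
The denominator is smooth and bounded away from zero on $\Theta$. By construction,

$$u(y,y)=0,\qquad\nabla_xu(x,y)\big|_{x=y}=-\nabla w(y),\qquad\int e^{x^Ty}u(x,y)\lambda_0(dy)=0. \tag{A.11}$$

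Derivatives of order $j$ of $w$ and of $u(\cdot,y)$ are bounded on $\Theta$ by $C_j\delta h^{1-j}$, uniformly in $y$. Since $\delta/h\to0$, these functions tend to zero in $C^2(\Theta)$, uniformly in $y$ and $s$. In the Hölder case, interpolation between consecutive orders gives $\|w\|_\beta+\|u(\cdot,y)\|_\beta\le C\delta h^{1-\beta}\le C$.

In the analytic case, extend $|x-y|^2$ as $\sum_j(x_j-y_j)^2$. Fix $R\le1/(4\sqrt d)$ so small that $L_0$ and the denominator above have real parts bounded below by a positive constant on $U_R$. Then $\|w\|_{\mathrm{an}}+\|u(\cdot,y)\|_{\mathrm{an}}\le C\delta e^{1/(4h)}=C\delta t^{1/4}\le C$.

For large $t$ we have $|u|\le1/2$, and we define
$$f_1(\star;x)=f_0(\star;x)e^{w(x)/N},\qquad f_1(y;x)=f_0(y;x)e^{w(x)/N}\{1+u(x,y)\}.$$
By (A.11), $\ell_1=\ell_0+w/N$. For large $t$, therefore, $-3I\le\nabla^2\ell_1\le-I/(4N)$ on $\Theta$, while $|\nabla\ell_1(0)|=\delta/N$. Strong concavity shows that the unique maximizer $\theta_1^*$ satisfies $|\theta_1^*|\le4\delta$. It is thus interior to $V$ and $\nabla\ell_1(\theta_1^*)=0$. The bound on the Hessian now gives

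$$|\theta_1^*-\theta_0^*|\ge\delta/(3N). \tag{A.12}$$

Both models satisfy A2 with any $b\le1/4$.

*Step 3: the M-step.* Suppose that $j$ of the $N$ draws lie in $\Theta$, with values $y_1,\dots,y_j$. In the second model the M-step maximizes
$$w(x)+(j-1)\tau(x)+\sum_{i=1}^j\big[x^Ty_i-|x|^2/2+\log\{1+u(x,y_i)\}\big].$$
The first model is the case $w=u=0$. For large $t$ there are three cases.

- If $j=0$, every partial derivative is $-5\omega+o(1)<0$. The maximizer is the corner $(-\omega,\dots,-\omega)$.
- If $j\ge2$, every partial derivative is at least $5\omega(j-1)-2\omega j-o(1)\ge\omega-o(1)>0$. The maximizer is the opposite corner.
- If $j=1$, the Hessian is $-I+o(1)$, and by (A.11) the gradient vanishes at $y_1$. The maximizer is $y_1$.

The maximizer is unique in each case, and A3 holds.

The probability $e(x)$ of drawing $\star$ is the same in both models. The kernels $P_0(x,\cdot)$ and $P_1(x,\cdot)$ therefore have the same atoms at the two corners. Their remaining parts have $\lambda_0$-densities $\varpi$ and $\varpi(1+u)$, where
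$$\varpi(x,y)=Ne(x)^{N-1}f_0(y;x)/L_0(x),$$
with $0^0=1$. These densities lie between fixed positive constants on $\Theta\times\Theta$. Doeblin's condition and invariance give A1 with constants independent of $t$ and $s$.

If $M(z)\in U$, then exactly one draw $y$ lies in $\Theta$, and $M(z)=y$. For such $z$, the function $p_z(x)$ equals $f_0(\star;x)^{N-1}f_0(y;x)/L_0(x)^N$ in the first model. In the second model it is multiplied by $1+u(x,y)$. By Step 2, it has bounded norm and is bounded away from zero on $U$. For $E\subset U$, the set $\{M\in E\}$ has measure $N(N-1)^{N-1}\lambda_0(E)$. The norms of $\ell_0$ and $\ell_1$ are also bounded. Hence A4 holds with constants independent of $t$ and $s$.

*Step 4: the divergence.* Bound the Kullback–Leibler divergence by the chi-square divergence, and apply Cauchy–Schwarz to the correction term in $u$. This gives
$$\mathrm{KL}\{P_1(x,\cdot),P_0(x,\cdot)\}\le\int\varpi u^2\,\lambda_0(dy)\le CJ(x),\qquad J(x)=\int_\Theta\tilde u(x,y)^2dy .$$
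Changing variables,
$$\int_\Theta J(x)\,dx\le h^2\int_{\mathbb R^d}|\nabla w(y)|^2dy\int_{\mathbb R^d}|\Xi(v/h)|^2dv\le C\delta^2h^{2d+2}.$$
If $x$ is a corner, then $\max(|y|,|x-y|)\ge\omega/2$ for every $y$. The rapid decay of $\Xi$ and $\nabla\Xi_1$ then gives $J(x)\le C\delta^2h^{2d+2}$ as well.

Start both chains at $(\omega,\dots,\omega)$. The law of each $X_i$ consists of atoms at the two corners and a uniformly bounded density. By the chain rule, the divergence between the two laws of $(X_0,\dots,X_t)$ is at most
$$Ct\delta^2h^{2d+2}=Cc_0^2s .$$
Choose $c_0$ so that this is at most $s$.

For two laws with divergence at most $s$, every test errs with probability at least $e^{-s}/4$ under one of them (Tsybakov, 2009, Theorem 2.2). Apply this to the test that selects whichever of $\theta_0^*,\theta_1^*$ is nearer to $\tilde\theta$. By (A.12), the theorem follows with $c=c_0/(6N)$. □
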